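\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsfonts,amssymb,amsmath,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\arcosh}{\operatorname{arcosh}}

\begin{document}

\title{Optimal Flux Control on the Two-Torus:\\
Two-Sided Bounds from Dispersion and Dissipation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In ergodic flux control one pays a quadratic price to make a Langevin particle wind around a prescribed cycle. We show that for smooth, overdamped, time-independent dynamics on the two-dimensional torus, the least cost $c$ of one turn is confined from both sides by the steady state of the uncontrolled system. If the force is locally a gradient and has no circulation along the cycle, and if control is measured in the noise metric, then
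$j\tanh(\sigma/4j)/[4\sinh^2(c/2)]\le D\le \sigma\coth(c/2)/(8c)$.
Here $j>0$ is the flux across the cycle, $\sigma$ is the entropy production rate, and $D$ is the dispersion transverse to the mean flux. Both bounds are sharp, and neither involves the landscape or a spectral gap. For arbitrary forces we prove weaker two-sided bounds, with an effective affinity in place of $\sigma/j$. The proofs use the Harnack property of dimer spectral curves. On the three-dimensional torus no such bounds exist.
\end{abstract}

\maketitle

Ergodic flux control asks for the cheapest stationary feedback under which a noisy system winds around the non-contractible cycles of its configuration space at prescribed rates. Chernyak, Chertkov, Bierkens and Kappen \cite{CCBK,BCCK} posed it as a variational problem over density and current, in which a flat vector potential is the multiplier of the flux. When the cost and noise metrics are proportional, the optimal cost is the Cram\'er function of the flux \cite{CCMT}, and it is found from a linear eigenvalue problem. Their worked example is the circle, which has a single cycle. On the two-torus there are two cycles, which must cross, and one may ask what this implies for the cost.

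In any dimension, the entropy production bounds from above the cost of fluxes parallel to the mean flux. This is the source of the thermodynamic uncertainty relation \cite{BS,GHPE,PLE}. The known general bounds in the opposite direction involve a spectral gap \cite{BGGG,VDS,BG}. Some input of this kind is needed, because rarely visited states can carry a flux cheaply while leaving almost no trace in the mean or the variance.

In this Letter we show that on the two-torus planarity can replace this input. Combining the problem of \cite{CCBK} with the theory of planar dimers \cite{KOS,KO,MR}, we obtain (i) upper and lower bounds on the cost of a turn in terms of steady-state data, which are sharp for locally gradient forces that do not drive the turn, and (ii) restrictions on how the cost depends on the direction of the flux, valid for every smooth force. The passage from random walks to dimers is taken from \cite{KPW,Sun}. Spectral curves of two-dimensional periodic operators were studied in \cite{Kri}, and decay rates of Green functions were read off Harnack curves in \cite{BTR}. Our treatment of these curves is modeled on the theory of the Hill discriminant \cite{MO}. To our knowledge the inequalities are new, also for random walks.

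Let $g$ be a smooth Riemannian metric on ${\cal M}=\mathbb R^2/\mathbb Z^2$, and let $f$ be a smooth one-form, the force. We absorb the noise strength into $g$ and use $g$ to identify vectors with covectors. Under a smooth stationary control $u$, the position $\eta(t)$, lifted to $\mathbb R^2$, is the diffusion with generator $L+u\cdot\nabla$, where $L=\nabla_g^2+f\cdot\nabla$. Its stationary density $\rho$, current $J$ and flux $v\in\mathbb R^2$ satisfy
\begin{equation}
J=-\nabla\rho+(f+u)\rho,\qquad \nabla\cdot J=0,\qquad v=\lim_{t\to\infty}\frac{\eta(t)}{t}=\int_{\cal M}J .
\end{equation}
Given a smooth scalar potential $V$, define the cost of a flux $v$ and the cost of one turn in a nonzero homology class $a$ by
\begin{equation}
{\cal C}(v)=\inf_{u\ \text{with flux}\ v}\ \int_{\cal M}\rho\left(\tfrac14|u|^2+V\right),
\qquad
c(a)=\inf_{s>0}\frac{{\cal C}(sa)}{s}.
\label{cost}
\end{equation}
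This is the proportional case of \cite{CCBK}, in units in which the control cost is a relative entropy. For the basis $e_1,e_2$ of $\mathbb Z^2$, the number $c(e_1)$ is the least cost per turn along $e_1$, at any speed and with no net winding along $e_2$.

For $p\in\mathbb R^2$ let $\lambda(p)$ be the principal eigenvalue of $L-V$ on functions of the form $e^{p\cdot\eta}\times(\text{periodic})$, and let $\psi>0$ be the eigenfunction. The vector $p$ plays the role of the flat vector potential. The function $\lambda$ is real-analytic, strictly convex and superlinear \cite{Pin}. Integrating the equation for $\ln\psi$ against $\rho$ gives
\[
\int_{\cal M}\rho\left(\tfrac14|u|^2+V\right)=p\cdot v-\lambda(p)+\tfrac14\int_{\cal M}\rho\,|u-2\nabla\ln\psi|^2 .
\]
The control $u=2\nabla\ln\psi$ has flux $\nabla\lambda(p)$, so ${\cal C}$ is the Legendre transform of $\lambda$. If $\min\lambda<0$, it follows that
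\begin{equation}
c(a)=\max_{p\in K}\,p\cdot a,\qquad K=\{p:\lambda(p)\le0\}.
\label{K}
\end{equation}
Thus the convex body $K$ encodes the costs of all turns.

For $V=0$ we compare these costs with the uncontrolled steady state. Its mean flux is $\bar v=\nabla\lambda(0)$, and the covariance of $\eta(t)$ grows at the rate $\nabla^2\lambda(0)$. Assume $\bar v_2\ne0$, which implies $\min\lambda<0$, and put
\begin{equation}
j=|\bar v_2|,\qquad
\sigma=\int_{\cal M}\frac{|J|^2}{\rho},\qquad
D=\lim_{t\to\infty}\frac1{2t}\operatorname{Var}\left(\eta_1(t)-\frac{\bar v_1}{\bar v_2}\,\eta_2(t)\right).
\end{equation}
These are the flux across the cycle $e_1$, the entropy production rate, and the dispersion transverse to the mean flux. Let $\alpha$ be the modulus of the nonzero root of $\lambda(0,\cdot)$, known as the effective affinity of $\eta_2$ \cite{RN}. Let $c_-\le c_+$ be the two numbers $c(\pm e_1)$. If $f$ is closed, that is, locally a gradient, its affinities are ${\cal A}_i=\oint_{e_i}f$. Any primitive class can be taken as $e_1$ by a change of basis.

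\begin{theorem}
Let $V=0$ and $j>0$.

(A) If $f$ is closed and ${\cal A}_1=0$, then $c_-=c_+=:c$ and
\begin{equation}
\frac{j\tanh(\sigma/4j)}{4\sinh^2(c/2)}\ \le\ D\ \le\ \frac{\sigma\coth(c/2)}{8c}.
\label{main}
\end{equation}
Equality on the left is approached for every positive triple $(j,\sigma,c)$. Equality on the right is approached for every positive pair $(\sigma,c)$.

(B) If $f$ is closed, with arbitrary affinities, then the left inequality in (\ref{main}) holds with $c=c_+$.

(C) For an arbitrary force, $\alpha j\le\sigma$ and
\begin{equation}
\frac{j}{16\sinh^2(c_+/2)}\min\left\{1,\frac{\alpha}{2\pi(1+c_+)}\right\}\ \le\ D\ \le\ \frac{\alpha j\coth(c_-/2)}{4c_-}.
\label{general}
\end{equation}
\end{theorem}

Theorem 1 follows from a statement about the shape of $K$. After a translation, write
\[
K=\{(x,y):\ |x|\le\ell,\ F_-(x)\le y\le F_+(x)\},\qquad W=F_+-F_- ,
\]
so that $W(x)$ is the length of the vertical chord of $K$ at $x$.

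\begin{theorem}
Let $g$, $f$ and $V$ be arbitrary smooth data on the two-torus with $\min\lambda<0$.

(a) The function
\[
G(x)=\frac{\sinh^2(W(x)/4)}{\cosh\ell-\cosh x}
\]
is quasi-concave on $(-\ell,\ell)$, that is, its superlevel sets are intervals.

(b) If $0<d\le\ell-|x_0|$, then $[W(x_0+x)+W(x_0-x)]/\omega_d(x)$ is nondecreasing on $[0,d)$, where
\[
\omega_d(x)=\arcosh\frac{\cosh(d/2)}{\cosh(x/2)} .
\]

(c) On $(-\ell,\ell)$ one has $-F_+''=R+T_+$ and $F_-''=R+T_-$. Here $0\le T_\pm(x')\le e^{|x-x'|}T_\pm(x)$ for all $x,x'$, and $R$ is a convex function with
\begin{equation}
R(x)\ge\frac{\min\{\pi,\,W(0)/(1+\ell)\}}{8\pi\sinh^2\big((\ell+|x|)/2\big)} .
\label{Rlow}
\end{equation}
\end{theorem}

We first derive the inequalities of Theorem 1 from Theorem 2. Their sharpness is shown in the examples at the end of the Letter.

\begin{proof}[Proof of Theorem 1]
Reflecting the coordinates if necessary, assume that $\bar v_2>0$ and that the point $p=0$ has abscissa $x_0\ge0$ after the translation. This point lies on the upper arc of $\partial K$, with outward normal $\bar v$. By (\ref{K}), $c_\pm=\ell\pm x_0$, and by definition $\alpha=W(x_0)$. Put $k=-F_+''$. Differentiating the equation $\lambda=0$ twice along the arc gives
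\begin{equation}
F_+'(x_0)=-\bar v_1/j,\qquad k(x_0)=2D/j .
\label{curv}
\end{equation}
Take $d=c_-$ in (b) and expand to second order at $x=0$. Since $\omega_d(0)=d/2$ and $\omega_d''(0)=-\frac14\coth(d/2)$,
\begin{equation}
-W''(x_0)\le W(x_0)\,\frac{\coth(c_-/2)}{2c_-}.
\label{Wup}
\end{equation}
As $k\le-W''$, this gives the upper bound in (\ref{general}). The lower bound follows from $k\ge R$ and (\ref{Rlow}), because $\ell\le c_+$ and, by concavity, $W(0)\ge\alpha/2$. The control $u=-2J/\rho$ reverses the uncontrolled current at cost $\sigma$. Since $\lambda(0,-\alpha)=0$, we get $\alpha j\le{\cal C}(-\bar v)\le\sigma$. This proves (C).

Now let $f$ be closed, so that $f=d\phi$ on $\mathbb R^2$. Then $\sigma={\cal A}\cdot\bar v$. The operator $L$ is symmetric with respect to the weight $e^\phi$, which gives the fluctuation symmetry $\lambda(p)=\lambda(-{\cal A}-p)$ \cite{LS}. Move the center of $K$ to the origin. Then $F_-(x)=-F_+(-x)$, and the point $p=0$ becomes $(x_0,F_+(x_0))={\cal A}/2$. With $r=F_+(0)$, Eq.~(\ref{curv}) yields
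\begin{equation}
\frac{\sigma}{2j}=F_+(x_0)-x_0F_+'(x_0)=r+\int_0^{x_0}x\,k(x)\,dx .
\label{sig}
\end{equation}
The function $W$ is even, with $W(0)=2r$ and $W''(0)=-2k(0)$. By (a), the even function $G$ is maximal at $0$, and the inequality $(\ln G)''(0)\le0$ reads
\begin{equation}
\tanh(r/2)\le k(0)(\cosh\ell-1).
\label{klow}
\end{equation}
If ${\cal A}_1=0$, then $x_0=0$, $\ell=c$ and $r=\sigma/2j$. In this case (\ref{klow}) and (\ref{Wup}) are the two inequalities of (A).

For (B), note that $k(x)=F_-''(-x)$. Averaging the two expressions for $k$ given by (c), we write $k$ as the sum of an even, nonnegative convex function and a function with the property stated for $T_\pm$. Hence $e^xk(x)$ is nondecreasing on $[0,\ell)$. Inserting $k(x)\le e^{x_0-x}k(x_0)$ into (\ref{sig}) and (\ref{klow}), we obtain
\[
\tanh\frac{\sigma}{4j}\le k(x_0)\left[e^{x_0}(\cosh\ell-1)+\tfrac12\left(e^{x_0}-1-x_0\right)\right].
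\]
The bracket is at most $\cosh(\ell+x_0)-1=2\sinh^2(c_+/2)$. Indeed, since $x_0\le\ell$,
\[
\cosh(\ell+x_0)-1-e^{x_0}(\cosh\ell-1)=e^{x_0}-1-e^{-\ell}\sinh x_0\ge e^{x_0}-1-x_0 .
\]
Together with (\ref{curv}), this proves (B).
\end{proof}

We prove Theorem 2 first for random walks and then pass to the limit. By a \emph{planar network} we mean a connected $\mathbb Z^2$-periodic graph embedded in the plane, with finite quotient, together with an operator
\[
({\sf L}\varphi)(n)=\sum_{n'\sim n}q(n,n')\,[\varphi(n')-\varphi(n)]-V(n)\varphi(n),
\]
where the rates $q>0$ and the potential $V$ are periodic. On functions that are multiplied by $z$ and $w$ under the two basic translations, ${\sf L}$ acts as a finite matrix. Its determinant $P(z,w)$ is a real Laurent polynomial. Its Perron eigenvalue at $(z,w)=(e^x,e^y)$ is an analytic, convex and coercive function $\lambda(x,y)$. We assume $\min\lambda<0$ and define $K$, $\ell$, $F_\pm$ and $W$ as before; a translation of $K$ only rescales $z$ and $w$.

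The \emph{amoeba} of $P$ is the image of its zero set in $(\mathbb C^*)^2$ under the map $(z,w)\mapsto(\ln|z|,\ln|w|)$. It contains $\partial K$. It misses the interior of $K$, because by the Perron--Frobenius theorem every eigenvalue at $(z,w)$ has real part at most $\lambda(\ln|z|,\ln|w|)$.

Planarity enters through two known theorems. For a periodic planar bipartite graph with positive edge weights, the zero set of the determinant of the Kasteleyn matrix is a possibly singular Harnack curve (Theorem 5.1 of \cite{KOS}; see also \cite{KO}). A Harnack curve whose Newton polygon has positive area is mapped at most two-to-one onto its amoeba (Theorem 1 of \cite{MR}). The next lemma combines them with Temperley's construction, in the form given in \cite{KPW,Sun}.

\begin{lemma}
Every point of the amoeba of a planar network has at most two preimages.
\end{lemma}

\begin{proof}
Conjugating ${\sf L}$ by the positive eigenfunction at a point of $\partial K$ rescales $z$ and $w$ and removes $V$. We may thus write ${\sf L}=Bd_0$. Here $d_0$ and $d_1$ are the coboundary operators from vertices to edges and from edges to faces, acting on cochains with multipliers $(z,w)$, and $(B\chi)(n)=\sum_{n'}q(n,n')\chi(n\to n')$.

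Stacking $B$ on $d_1$ gives a square matrix. It is a signed, weighted adjacency matrix of the planar bipartite graph that joins each edge to its two endpoints and its two faces. The faces of this graph are quadrilaterals, and the product of the four entries around each of them is negative. So the matrix is a Kasteleyn matrix.

For $(z,w)\ne(1,1)$ the twisted cohomology of the torus vanishes, and $d_0$ is an isomorphism onto $\ker d_1$. Therefore the Kasteleyn matrix is singular exactly when $Bd_0$ is, and the two determinants define the same curve. The Newton polygon has positive area, since otherwise the amoeba would be a union of parallel lines, which cannot surround $K$. The two quoted theorems now apply.
\end{proof}

Lemma 1 lets us continue the two arcs of $\partial K$ into the strip $S=\{\zeta=x+is:\ 0<s<\pi\}$. The width of this strip does not depend on the network, which is why the final bounds are universal.

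\begin{lemma}
For a planar network, $F_\pm$ extend from $(-\ell,\ell)$ to holomorphic functions in $S$ that are continuous up to the real axis, and $e^{F_\pm}$ are algebraic functions of $e^\zeta$. In $S$,
\begin{equation}
\im F_+'<0<\im F_-',\qquad \re W>0 .
\label{signs}
\end{equation}
On the real axis $\im F_-=-\im F_+=:\theta$. The function $\theta$ is nondecreasing and vanishes exactly on $[-\ell,\ell]$, and $\re W(x)=0$ whenever $\theta(x)\notin\pi\mathbb Z$.
\end{lemma}

\begin{proof}
Take $P$ square-free. Since $P$ is real, Lemma 1 shows that two distinct zeros with $\im z>0$ have distinct images in the amoeba. Off a finite set of $z$ in the upper half-plane, the roots $w$ are simple and constant in number. Ordering them by modulus therefore gives holomorphic functions $w_1,\dots,w_N$, which are meromorphic at the exceptional points. A zero or a pole is impossible, because $|w_i|$ would take some value twice on the arc $|z|=\text{const}$ through it.

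So $F_i(\zeta)=\ln w_i(e^\zeta)$ is holomorphic in $S$, and $\re F_1<\dots<\re F_N$ everywhere by the minimum principle. For fixed $x$ the functions $s\mapsto\re F_i(x+is)$ are injective. Their ranges $I_i(x)$ are disjoint open intervals, ordered like the indices. By continuity the sense of monotonicity does not depend on $x$. Hence the harmonic function $\im F_i'=-\partial_s\re F_i$ has a strict constant sign.

The boundary of $K$ is an analytic curve without segments, and $P(e^x,e^{F_\pm(x)})=0$. With a suitable choice of logarithms, $F_\pm$ thus continue to two of the $F_i$. The concavity of $F_+$ and the convexity of $F_-$ give (\ref{signs}). These two branches are neighbors in the ordering. Indeed, for $|x|<\ell$ the interval $I_+(x)$ begins at $F_+(x)$ and $I_-(x)$ ends at $F_-(x)$, so an interval between them would put a point of the amoeba in the interior of $K$.

For $0<s<\pi/2$, both numbers $\re F_\pm(x+is)$ lie between $\re F_-(x+i\pi/2)$ and $\re F_+(x+i\pi/2)$. So the algebraic functions $w_\pm=e^{F_\pm}$ have finite nonzero limits at every real $x$, and $F_\pm$ are continuous up to the axis.

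Suppose that $w_+$ is not real at some real $x$. Its conjugate is a root of the nonzero polynomial $P(e^x,\cdot)$, hence the limit of another branch $w_i$. Then $I_i(x)$ has an endpoint at the lower end of $I_+(x)$. So $w_i$ is the lower neighbor of $w_+$, namely $w_-$. The same argument applies with $w_+$ and $w_-$ exchanged. At each real $x$, therefore, $w_\pm$ are either both real or conjugate to each other. In both cases $\im(F_++F_-)\in\pi\mathbb Z$, and by continuity this number is zero. If $\theta\notin\pi\mathbb Z$, the roots are conjugate and $\re W=0$.

By (\ref{signs}), $\theta$ is nondecreasing. If it vanished on $[-\ell,x']$ with $x'>\ell$, then $W$ would be real there, analytic in the interior by reflection, and concave by (\ref{signs}). Since $W(0)>0=W(\ell)$, it would be negative beyond $\ell$, contradicting $\re W\ge0$. The left end is treated in the same way.
\end{proof}

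\begin{proof}[Proof of Theorem 2 for planar networks]
(a) With principal arguments, define in $S$
\[
A=\tfrac12\im W+2\arg\big(1-e^{-W/2}\big),\qquad U=A-\arg(\cosh\ell-\cosh\zeta).
\]
Then $A$ is a branch of $\arg\sinh^2(W/4)$, and $U=\im\ln G$. The harmonic function $U$ is bounded, because an algebraic function without zeros or poles in a half-plane has bounded argument there. We determine the signs of its boundary values, ignoring finitely many points.

On $(-\ell,\ell)$ we have $U=0$. For $x>\ell$ we have $\theta>0$ and $U=A+\pi$. Where $\theta\notin\pi\mathbb Z$, we have $W=-2i\theta$, and $A$ is a negative odd multiple of $\pi$. Where $\theta\in\pi\mathbb Z$ and $\re W>0$, we have $A=-\theta\le-\pi$. At the remaining points $w_+=w_-$, and there are finitely many of these. Thus $U\le0$ for $x>\ell$. In the same way $U\ge0$ for $x<-\ell$.

On the line $s=\pi$ we have $U=A$ and $\re W>0$. At fixed $\re W>0$, the quantity $A$ vanishes for $\im W=0$ and increases with $\im W$, at the rate $\frac12\re\coth(W/4)>0$. So $U$ has the sign of $\im W$, which is nonincreasing along this line by (\ref{signs}).

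Pass to $z=e^\zeta$. We have shown that, for some $t_0\in[-\infty,0]$, the boundary values $U(t)$ are nonnegative on $(t_0,e^{-\ell})$ and nonpositive on $(-\infty,t_0)\cup(e^\ell,\infty)$. For $e^{-\ell}<z<e^\ell$ the Poisson formula gives
\[
(z-t_0)^2\,\frac{d\ln G}{dz}=\frac1\pi\int_{\mathbb R}U(t)\left(\frac{z-t_0}{z-t}\right)^2dt ,
\]
where $z-t_0$ is replaced by $1$ if $t_0=-\infty$. The squared factor decreases in $z$ for $t_0<t<e^{-\ell}$, and it increases in $z$ for $t<t_0$ and for $t>e^\ell$. So the right side is nonincreasing in $z$. Hence $G'$ cannot pass from negative to positive values, which proves (a).

(b) Put
\[
\overline W_{\!0}(\zeta)=\overline{W(x_0-\bar\zeta)},\qquad
H(\zeta)=\tfrac12\left[W(x_0+\zeta)+\overline W_{\!0}(\zeta)\right],\qquad
\tau=\left(1-\frac{\cosh^2(\zeta/2)}{\cosh^2(d/2)}\right)^{1/2}.
\]
The function $H$ is holomorphic in $S$, with $\re H>0$ and $\im H'<0$. It is real on $(-d,d)$ and on the imaginary axis. The map $\zeta\mapsto\tau$ takes the right half of $S$ conformally onto the fourth quadrant. It sends $[0,d)\cup(0,i\pi)$ to $(0,1)$, the line $s=\pi$ to $(1,\infty)$, and $(d,\infty)$ to the negative imaginary axis.

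By reflection, $H$ becomes a holomorphic function of $\tau$ in the right half-plane slit along $[1,\infty)$. Its real part is positive, and it increases toward the slit from both sides because $\partial_s\re H>0$. Apart from finitely many points, $\re H$ is smooth up to the slit from each side, so it is superharmonic across the slit. The exceptional points are removable for a positive superharmonic function. The Riesz and Herglotz representations \cite{Ran} therefore give, for $0<\tau<1$,
\begin{equation}
H=\beta\tau+\int_{\mathbb R}\frac{\tau\,d\mu(t)}{\tau^2+t^2}+\int_{[1,\infty)}\artanh\frac{\tau}{t}\;d\nu(t),
\label{riesz}
\end{equation}
with $\beta\ge0$ and positive measures $\mu$ and $\nu$.

Divided by $\artanh\tau$, each of the three kernels is nonincreasing in $\tau$. For the first two this holds because $\tau/\artanh\tau$ is decreasing. For the third, numerator and denominator vanish at $0$, and the ratio of their derivatives, $t(1-\tau^2)/(t^2-\tau^2)$, is nonincreasing. On $[0,d)$ we have $\artanh\tau=\omega_d(x)$, and $\tau$ decreases with $x$. This proves (b).

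(c) By (\ref{signs}), $-F_+'$ and $F_-'$ have positive imaginary part as functions of $z$ in the upper half-plane. Differentiating their Nevanlinna representations, we get for $z=e^x$ and $|x|<\ell$
\[
\mp F_\pm''(x)=\beta_\pm z+\int_{\mathbb R}\frac{z\,d\mu_\pm(t)}{(z-t)^2},
\]
with $\beta_\pm\ge0$ and positive measures $\mu_\pm$. Let $T_\pm$ consist of the first term and the integral over $t\le0$. The logarithmic $x$-derivative of each of these kernels lies in $[-1,1]$, as required. On $t=e^\xi>0$, Stieltjes inversion and Lemma 2 give $d\mu_\pm=t\,d\theta(\xi)/\pi$. So the remaining part is the same for both signs:
\begin{equation}
R(x)=\frac1{4\pi}\int_{|\xi|\ge\ell}\frac{d\theta(\xi)}{\sinh^2\big((\xi-x)/2\big)} .
\label{R}
\end{equation}
This function is convex.

To bound it, define $\ell'$ by $\sinh(\ell'/2)=\sqrt2\sinh(\ell/2)$, and let $m=\theta(\ell')-\theta(-\ell')$. Since $\ln\sinh$ is concave, $\sinh^2((\ell'+|x|)/2)\le2\sinh^2((\ell+|x|)/2)$. So (\ref{Rlow}) follows from (\ref{R}) once we show that $m<\pi$ implies $m\ge W(0)/(1+\ell)$.

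Use (\ref{riesz}) with $x_0=0$ and $d=\ell$, and put $\tau_0=\tanh(\ell/2)$. The points $\zeta=0$ and $\zeta=\ell'$ correspond to $\tau=\tau_0$ and $\tau=-i\tau_0$. If $m<\pi$, Lemma 2 gives $\re W=0$ for $\ell\le|x|\le\ell'$. Hence $H=-im$ at $\zeta=\ell'$, and $\mu$ has no mass in $(-\tau_0,\tau_0)$. Formula (\ref{riesz}) then continues analytically to the points $-i\tau$ with $0<\tau<\tau_0$, where
\[
iH=\beta\tau+\int\frac{\tau\,d\mu(t)}{t^2-\tau^2}+\int\arctan\frac{\tau}{t}\;d\nu(t).
\]
For $t\ge1$ we have $\arctan(\tau/t)\ge t^{-1}\arctan\tau$ and $\artanh(\tau/t)\le t^{-1}\artanh\tau$. So each term is at least $\arctan\tau/\artanh\tau$ times the corresponding term of (\ref{riesz}). Letting $\tau\to\tau_0$, we get
\[
m\ge W(0)\,\frac{2\arctan\tanh(\ell/2)}{\ell}\ge W(0)\,\frac{\tanh\ell}{\ell}\ge\frac{W(0)}{1+\ell}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem 2 for diffusions]
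By uniformization, a diffeomorphism homotopic to the identity brings $g$ to the form $e^{2\chi}g_0$ with $g_0$ constant. This does not change $\lambda$. The operator $\tilde L=e^{2\chi}(L-V)$ has leading part $g_0^{ik}\partial_i\partial_k$. Its principal eigenvalue $\tilde\lambda(p)$ has the sign of $\lambda(p)$, because $\tilde L\psi=\lambda e^{2\chi}\psi$. So it defines the same body $K$.

By Selling's decomposition (see \cite{FM}), $g_0^{-1}=\sum_{i=1}^3b_i\,a_i\otimes a_i$, where $a_1,a_2$ is a basis of $\mathbb Z^2$, $a_3=-a_1-a_2$, $b_1,b_2>0$ and $b_3\ge0$. Discretize $\tilde L$ on $n^{-1}\mathbb Z^2$, using central second differences along the $a_i$ and central first differences along $a_1$ and $a_2$. For large $n$ this is a planar network on a triangular or square lattice.

Applied to the sampled positive eigenfunction of $\tilde L$, the discrete operator multiplies it by $\tilde\lambda(p)+o(1)$, uniformly on the lattice. By the Collatz--Wielandt bounds, the Perron eigenvalues converge to $\tilde\lambda$ pointwise, and by convexity they converge locally uniformly. Since $\min\tilde\lambda<0$, the bodies $K_n$ converge to $K$, and their upper and lower arcs converge locally uniformly. Statements (a) and (b) pass to the limit; the case $d=\ell-|x_0|$ follows by continuity in $d$.

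For (c), the second derivatives of the arcs have locally bounded integrals, and so do the nonnegative functions $R_n$ and $T_{\pm,n}$. The convexity of $R_n$ and the inequality for $T_{\pm,n}$ then make these functions locally bounded and equicontinuous. A subsequence converges locally uniformly, and the limits satisfy (c).
\end{proof}

Several consequences deserve comment. First, under the hypotheses of (A), Eq.~(\ref{main}) can be solved for the cost:
\[
\sinh^2\frac c2\ \ge\ \frac{j\tanh(\sigma/4j)}{4D},\qquad c\tanh\frac c2\ \le\ \frac{\sigma}{8D}.
\]
One mean, one variance and the driving affinity $|{\cal A}_2|=\sigma/j$ thus confine the solution of an optimization over all feedback laws. When $c$ and ${\cal A}_2$ are small the two bounds merge into $4Dc^2/\sigma=1+O(c^2+{\cal A}_2^2)$, with an error that is uniform over all landscapes and noise metrics.

Second, the observable that defines $D$ has zero mean rate, so the usual uncertainty relation gives only $D\ge0$. For a motor with a driven chemical coordinate and an undriven mechanical one, $D$ measures the slip between the two. The left inequality in (\ref{main}) says that they can be tightly coupled only if it is expensive to advance the mechanical coordinate alone.

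Third, suppose that $V=0$ and that the control is priced in a metric $h$ with $h_-g\le h\le h_+g$ for constants $h_\pm>0$. By (\ref{cost}), the cost of a turn then lies between $h_-c$ and $h_+c$. The bounds therefore carry over, with these factors, to the non-proportional problem of \cite{CCBK}.

Fourth, Theorem 2 relates the costs of different turns. Suppose that $K$ is invariant under both coordinate reflections. This happens, for example, when $f$ is a gradient, $V>0$, and the data are invariant under $\eta_1\mapsto-\eta_1$. With $c_i=c(e_i)$, statements (a) and (b) give
\begin{equation}
\left\{\cosh\frac x2\cosh\frac{c_1y}{2c_2}\le\cosh\frac{c_1}2\right\}\ \subset\ K\ \subset\
\left\{\frac{\sinh^2(x/2)}{\sinh^2(c_1/2)}+\frac{\sinh^2(y/2)}{\sinh^2(c_2/2)}\le1\right\}.
\end{equation}
Write $S_i=\sinh(c_i/2)$ and $C_i=\cosh(c_i/2)$, and parametrize the outer oval by $\sinh(x/2)=S_1\cos t$, $\sinh(y/2)=S_2\sin t$. Then
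\[
\cosh^2\frac x2\,\cosh^2\frac y2=(C_1^2-S_1^2\sin^2t)(C_2^2-S_2^2\cos^2t)\le(C_1C_2-S_1S_2\sin t\cos t)^2 .
\]
Hence $\cosh\frac{x+y}2\le C_1C_2$ on $K$. This is the hyperbolic Pythagorean theorem, in the form of an inequality:
\begin{equation}
\cosh\frac{c(e_1+e_2)}2\le\cosh\frac{c(e_1)}2\,\cosh\frac{c(e_2)}2 .
\end{equation}
When both turns are expensive, making them together saves at least $\ln4-o(1)$ in any such system.

We now turn to examples, beginning with those that complete the proof of Theorem 1. Let $M>0$ be a smooth periodic function of one variable with unit integral. The principal eigenvalue $E\ge0$ of $M^{-1}\partial^2$ at exponent $p$ is found by equating the trace of the monodromy of $\psi''=EM\psi$ to $2\cosh p$. As $M$ concentrates at a point, this trace tends to $2+E$, locally uniformly in complex $E$. So the principal eigenvalue of the reversible generator
\[
L_0=\beta_1M(\eta_1)^{-1}\partial_1^2+\beta_2M(\eta_2)^{-1}\partial_2^2,\qquad \beta_1,\beta_2>0,
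\]
is a function $\lambda_0(p)$ that converges, with its derivatives, to
\[
2\beta_1(\cosh p_1-1)+2\beta_2(\cosh p_2-1).
\]
If $\psi$ is the eigenfunction at $p^*$, then $L=\psi^{-1}(L_0-\lambda_0(p^*))\psi$ is a diffusion generator. Its force is closed, with affinities $2p^*$, and $\lambda(p)=\lambda_0(p+p^*)-\lambda_0(p^*)$.

For $p^*=(0,r)$ with $r>0$, the limiting values are
\[
j=2\beta_2\sinh r,\qquad \sigma=2rj,\qquad D=\beta_1,\qquad \beta_1(\cosh c-1)=\beta_2(\cosh r-1).
\]
They give equality on the left of (\ref{main}), and every positive triple $(j,\sigma,c)$ occurs.

Next take $\beta_1=\beta_2=\beta$, and use the period lattice with basis $(1,-1)$, $(1,1)$. In the dual coordinates $x=p_1-p_2$ and $y=p_1+p_2$, the limit of $\lambda_0$ is $4\beta(\cosh\frac x2\cosh\frac y2-1)$. For $p^*$ with $(x,y)=(0,r)$ we find
\[
j=2\beta\sinh(r/2),\qquad \sigma=2rj,\qquad D=\tfrac12\beta\cosh(r/2),\qquad c=r .
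\]
These values give equality on the right of (\ref{main}), and every positive pair $(\sigma,c)$ occurs. Both extremes are thus attained by hopping on a square lattice, driven along an axis in one case and along a diagonal in the other.

One more coordinate destroys both bounds. On the three-torus with coordinates $(\eta_1,\eta_2,s)$, let $\gamma(s)$ be a smooth positive definite $2\times2$ matrix with $\gamma^{22}=1$, and consider
\[
L=\gamma^{ik}(s)\,(\partial_i+{\cal A}_i)\,\partial_k+\epsilon\,\partial_s^2,\qquad {\cal A}=(0,2).
\]
The force is closed, only $e_2$ is driven, and $j=2$, $\sigma=4$. The eigenvalue is even and convex in $p_3$, so $c(e_1)$ is determined by the section $p_3=0$. There, as $\epsilon\to0$, the eigenvalue tends to $\max_s\,(p+{\cal A})\cdot\gamma(s)p$. After centering, the section of $K$ therefore tends to the intersection over $s$ of the ellipses $\{p\cdot\gamma(s)p\le1\}$.

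If $\gamma^{12}=0$, $\max\gamma^{11}=1$ and $\int\gamma^{11}ds=\delta$, then $c\to1$ while $D=\delta$ is as small as we like. If $\gamma^{11}=1$ and $\gamma^{12}=\frac12\sin2\pi s$, then again $c\to1$, while $D=1+1/(8\pi^2\epsilon)\to\infty$. So in three dimensions $j$, $\sigma$ and $c$ bound $D$ from neither side. A measured violation of (\ref{main}) would therefore rule out every overdamped model on the two-torus that satisfies the hypotheses of (A).

This Letter has treated overdamped, time-independent dynamics on the two-torus. We do not claim that the constants in (\ref{general}) are optimal. Surfaces of higher genus, where cycles must also cross but the Harnack property is not available, remain open.

\end{document}
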